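# Efficient Composite Likelihood for the Stochastic Migration Model with Unobserved Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a block conditional composite likelihood estimator for the stochastic factor ordered Probit model of credit rating transitions. For $n$ firms and $T$ periods, the existing composite likelihood theory gives an inefficient estimator with speed $1/\sqrt T$, and the granularity theory gives an efficient one. Both assume $T/n\to0$. We prove that the new estimator is asymptotically normal and efficient whenever $n$ and $T$ tend to infinity, with no restriction on their relative size. Its speed is $1/\sqrt{nT}$ for all parameters except the three that describe the factor. The same results hold for the exact maximum likelihood estimator. Blocks of fixed length $L$ involve integrals of dimension at most $2L$ and are sufficient if $T=o(n^{2L})$. We show that this condition is sharp. Inference on the faster parameters remains valid when $T$ is bounded.

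## 1 Introduction

Banks that follow the internal-ratings-based approach derive their required capital from estimated migration probabilities. A standard model for these probabilities is the ordered Probit model with an unobserved, serially correlated systemic factor [Vasicek (1991), Gagliardini, Gouriéroux (2005), Feng, Gouriéroux, Jasiak (2008)]. Its likelihood is an integral of dimension $T$, so simpler objective functions are of interest.

Djogbenou, Gouriéroux, Jasiak, Bandehali (2021), henceforth DGJB, construct composite likelihoods from expected transition matrices. Their main result, Proposition 3, concerns the estimator at lag one, called CL(1). It states that this estimator is asymptotically normal at speed $1/\sqrt T$, provided that $T/n\to0$ and that a domination condition and a rank condition hold. The estimator is not efficient. It does not estimate the persistence of the factor, and it does not separate systemic from idiosyncratic volatility. The strongest result known to us for this model is that of Gagliardini, Gouriéroux (2014). They derive the efficiency bound and attain it by granularity expansions, under the condition $T^b/n=O(1)$ for some $b>1$.

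This paper removes the growth conditions. We divide the dates into blocks of length $L$ and multiply the likelihoods of each block given the preceding one. We obtain three results.

1. With $L=\lceil\log T/\log n\rceil$, the estimator of the full parameter vector is asymptotically normal and efficient along every sequence $n,T\to\infty$. So is the exact maximum likelihood estimator.
2. A fixed $L$ is sufficient if $T=o(n^{2L})$, and can fail if $T$ is of order $n^{2L}$. In particular, bivariate integrals give full efficiency when $T=o(n^2)$.
3. All but three parameters have valid confidence regions as $n\to\infty$, whether or not $T$ grows.

A truncated expansion in powers of $1/n$ leaves an error at each date, and these errors accumulate in a long panel. A long panel also contains dates at which rating classes are empty, or at which the factor is too extreme to be recovered. Moreover, the rating structure at $t-1$ is correlated with the factor at $t$. We therefore do not expand the integrals. We use the log-concavity of the distribution of the factor path given the ratings, which provides bounds that do not depend on the dimension.

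Section 2 presents the model and earlier work. Section 3 defines the estimator and treats identification. Section 4 states the asymptotic results, and Section 5 concludes. The proofs are in Appendices A–D.

## 2 The Stochastic Factor Ordered-Probit Model

### 2.1 The State-Space Representation

We observe ratings $y_{i,t}\in\{1,\dots,K\}$ for $i=1,\dots,n$ and $t=0,\dots,T$. The rating is $k$ when $c_k\le y^*_{i,t}<c_{k+1}$, where $c_1=-\infty$, $c_{K+1}=+\infty$, and
$$
y^*_{i,t}=\delta_j+\beta_jf_t+\sigma_ju_{i,t}\quad\text{if }y_{i,t-1}=j,\qquad f_t=\rho f_{t-1}+\sqrt{1-\rho^2}\,\eta_t .
$$

We normalize by $c_2=0$, $\sigma_1=1$, $\beta_1>0$, and use $x_t=\delta_1+\beta_1f_t$ as the factor. It is a Gaussian AR(1) process with mean $\mu=\delta_1$, standard deviation $\tau=\beta_1$ and innovation variance $\varsigma^2=\tau^2(1-\rho^2)$. Put $b_j=\beta_j/\beta_1$ and $a_j=\delta_j-b_j\delta_1$, so that $a_1=0$ and $b_1=1$. Given $x_t=x$, the transition matrix $P(x;\alpha)$ has elements
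$$
p_{jk}(x;\alpha)=\Phi\Big(\frac{c_{k+1}-a_j-b_jx}{\sigma_j}\Big)-\Phi\Big(\frac{c_k-a_j-b_jx}{\sigma_j}\Big).\tag{2.1}
$$
Following Gagliardini, Gouriéroux (2014), we split the $4K-2$ free parameters $\theta=(\alpha,\lambda)$ into micro-parameters and macro-parameters:
$$
\alpha=\big(c_3,\dots,c_K,\,(a_j,b_j,\sigma_j)_{j=2}^K\big),\qquad \lambda=(\mu,\tau,\rho).
$$
Let $\mathcal F_t$ be generated by the factor values and the ratings up to date $t$.

**Assumption A.1:** The factor is the stationary solution of its autoregression. The errors $u_{i,t},\eta_t$, $t\ge1$, are i.i.d. $N(0,1)$ and independent of $\mathcal F_0$.

The initial ratings can thus be fixed, or drawn from the stationary regime.

**Assumption A.2:** $K\ge3$, and the true value $\theta_0$ is interior to $\Theta=\mathcal A\times\mathcal B$. Here $\mathcal A$ is a compact subset of $\{0<c_3<\dots<c_K,\ \sigma_j>0,\ b_j\ne0\ \forall j\}$, and $\mathcal B$ is a compact rectangle in $\{\tau>0,\ |\rho|<1\}$.

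The condition $b_j\neq0$ says that every class is exposed to systemic risk, with either sign. DGJB do not impose it. Below, a parameter omitted from the notation is at its true value, unless stated otherwise.

### 2.2 The Complete Likelihood Function

Let $n_{jk,t}$ count the migrations from $j$ to $k$ between $t-1$ and $t$, and let $N_t=(n_{jk,t}/n)$. The rating structure $\nu_t$ is the row vector of the proportions of firms in each class at $t$. The row sums of $N_t$ are the elements of $\nu_{t-1}$. Write
$$
l_{jk}=\log p_{jk},\qquad \ell_t(z;\alpha)=\sum_{j,k}n_{jk,t}\,l_{jk}(z;\alpha).
$$
Let $q_\lambda$ be the transition density of the factor, and $\psi_\lambda$ the stationary joint density of any number of consecutive values. For a window $W$, that is, an interval of $\{1,\dots,T\}$, define
$$
\Lambda_W(\theta,z)=\sum_{t\in W}\ell_t(z_t;\alpha)+\log\psi_\lambda(z),\qquad
\mathcal L_W(\theta)=\log\int_{\mathbb R^W}e^{\Lambda_W(\theta,z)}dz.\tag{2.2}
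$$
When the initial ratings are nonrandom, $\mathcal L_{\{1,\dots,T\}}$ is the exact log-likelihood.

### 2.3 Estimation Methods in the Literature

The integral in (2.2) can be simulated [Feng, Gouriéroux, Jasiak (2008)] or approximated by the Laplace method [He, Khedher, Spreij (2024)]. Filtering has also been applied to rating transitions [Cousin, Lelong, Picard (2021)].

Conditioning on a limited past is a classical device [Azzalini (1983), Vecchia (1988)]. So is the use of blocks [Rydén (1994), Stein, Chi, Welty (2004)]. Our objective function applies these ideas to whole cross-sections.

Two speeds of convergence also arise in generalized linear mixed models [Jiang, Wand, Bhaskaran (2022)], where Gao, Mo, Lyu (2026) allow arbitrary relative growth of the two dimensions. In fixed effects panels, Beyhum, Dhaene, Pakel, Weidner (2026) obtain exponentially small biases. These three papers assume independent clusters. Here a cluster is a date, and the dates are linked through both the factor and the lagged ratings.

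## 3 Conditional Composite Likelihood on Blocks of Dates

### 3.1 The Conditional Composite Likelihood Function

Divide $\{1,\dots,T\}$ into consecutive blocks $B_1,B_2,\dots$ of length $L\le T$. The last block may be shorter. Put $B_0=\emptyset$ and $\mathcal L_\emptyset=0$. The block composite log-likelihood is
$$
CL(\theta)=\sum_{r=1}^{\lceil T/L\rceil}w_r\big[\mathcal L_{B_{r-1}\cup B_r}(\theta)-\mathcal L_{B_{r-1}}(\theta)\big].\tag{3.1}
$$
To define the weights, let $m_t$ be the number of firms with a rating in $\{2,\dots,K-1\}$ at date $t$. For a threshold $\epsilon\geq 0$, set $w_1=1$ and
$$
w_r=\mathbf 1\Big\{\prod_{t\in B_{r-1}}\frac{m_t+1}{n+1}\ge\epsilon^L\Big\},\qquad r\ge2.\tag{3.2}
$$
A term is dropped only if, at some date of the preceding block, nearly all firms were in the two extreme classes.

The estimator $\hat\theta$ is any statistic in $\Theta$ such that $CL(\hat\theta)\ge\sup_\Theta CL-o_p(1)$. This definition allows a numerical error in (3.1) that vanishes uniformly.

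### 3.2 Identification

The rating structure has a stochastic limit driven by the factor.

**Lemma 1.** *Under A.1–A.2, there are probability vectors $\pi_t$ with positive elements, given by a fixed function of $(x_t,x_{t-1},\dots)$, such that $\pi_t=\pi_{t-1}P(x_t)$. Put $\bar N_t=(\pi_{j,t-1}p_{jk}(x_t))$. Then, as $n,T\to\infty$,*
$$
\frac1T\sum_{t=1}^TE|N_t-\bar N_t|\to0.\tag{3.3}
$$

**Proof.** See Appendix A.1.

For a rating structure $\nu$, let $I_{\alpha\alpha},I_{\alpha x},I_{xx}$ be the blocks of the cross-sectional information matrix $-\sum_{j,k}\nu_jp_{jk}\nabla^2_{(\alpha,x)}l_{jk}$ at $(x,\alpha_0)$. Define
$$
\kappa(x,\nu)=I_{\alpha x}/I_{xx},\qquad I^*(x,\nu)=I_{\alpha\alpha}-I_{\alpha x}I_{\alpha x}^\top/I_{xx},\qquad J_\alpha=E\,I^*(x_1,\pi_0).
$$

**Lemma 2.** *Suppose that A.1–A.2 hold.*

*(i) If $P(z;\alpha)=P(x;\alpha_0)$ has a solution $z$ for each of two distinct values of $x$, then $\alpha=\alpha_0$.*

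*(ii) If $x\ne\tilde x$ and $\nu,\tilde\nu$ have positive elements, then $I^*(x,\nu)+I^*(\tilde x,\tilde\nu)$ is positive definite. Hence $J_\alpha$ is positive definite.*

**Proof.** See Appendix A.2.

Let $J_\lambda=-E\,\partial^2_\lambda\log q_{\lambda_0}(x_1|x_0)$ be the information in an observed AR(1) process. Its inverse is
$$
J_\lambda^{-1}=\begin{pmatrix}\tau^2\frac{1+\rho}{1-\rho}&0&0\\0&\frac{\tau^2(1+\rho^2)}{2(1-\rho^2)}&\tau\rho\\0&\tau\rho&1-\rho^2\end{pmatrix}.
$$
Finally, put $J=\mathrm{diag}(J_\alpha,J_\lambda)$ and $D=\mathrm{diag}(\sqrt n\,Id_{4K-5},\,Id_3)$.

## 4 Asymptotic Properties of the Estimator

### 4.1 The Asymptotics

The quantities $T$, $L$ and $\epsilon$ can vary with $n$.

**Assumption A.3:** $n\to\infty$, $\epsilon\to0$, and $T^{1/(2L)}/(n\epsilon)\to0$.

This assumption restricts the choice of $L$ and $\epsilon$, and it can be met for any panel with $n\to\infty$. It holds in each of the following cases:

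(i) $L=\lceil\log T/\log n\rceil$ and $\epsilon=n^{-1/4}$, for any $T\ge2$;

(ii) $L=T$, for any $T$, which gives the maximum likelihood estimator and makes $\epsilon$ irrelevant;

(iii) $L$ fixed and $\epsilon=(T/n^{2L})^{1/(4L)}$, for $T=o(n^{2L})$.

The application in DGJB has $n\approx13{,}600$ and $T\approx125$. For these sizes, case (iii) with $L=1$ gives $\epsilon\approx0.03$.

### 4.2 Consistency

**Proposition 1.** *Under A.1–A.2, if $n,T\to\infty$ and $\epsilon\to0$, then $\hat\theta\to\theta_0$ in probability, for any sequence of block lengths.*

**Proof.** See Appendix C.1.

### 4.3 Asymptotic Normality and Efficiency

Define
$$
\xi_t(z)=\frac1{\sqrt n}\big[\partial_\alpha\ell_t(z;\alpha_0)-\kappa(z,\nu_{t-1})\,\partial_z\ell_t(z;\alpha_0)\big],\qquad
\zeta_t=\begin{pmatrix}\xi_t(x_t)\\ \partial_\lambda\log q_{\lambda_0}(x_t|x_{t-1})\end{pmatrix}.
$$
The following proposition is our main result.

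**Proposition 2.** *Suppose that A.1–A.3 hold and $T\to\infty$.*

*(i) The estimator satisfies $\sqrt T D(\hat\theta-\theta_0)=J^{-1}T^{-1/2}\sum_{t=1}^T\zeta_t+o_p(1)$, and*
$$
\begin{pmatrix}\sqrt{nT}\,(\hat\alpha-\alpha_0)\\ \sqrt T\,(\hat\lambda-\lambda_0)\end{pmatrix}\xrightarrow{d}N\left[0,\begin{pmatrix}J_\alpha^{-1}&0\\0&J_\lambda^{-1}\end{pmatrix}\right].
$$

*(ii) We have $-T^{-1}D^{-1}\nabla^2CL(\hat\theta)D^{-1}\xrightarrow{p}J$ and $2[CL(\hat\theta)-CL(\theta_0)]\xrightarrow{d}\chi^2_{4K-2}$.*

*(iii) If the initial ratings are nonrandom, the model is locally asymptotically normal with normalization $\sqrt TD$ and information $J$. The estimator $\hat\theta$ is regular and asymptotically equivalent to the maximum likelihood estimator. The limit law of every regular estimator is the convolution of $N(0,J^{-1})$ with a probability distribution.*

**Proof.** See Appendices C.2–C.5.

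We add four comments.

(a) In cases (i) and (ii) of Section 4.1, no relation between $n$ and $T$ is needed. The expression of $J$ is that of Gagliardini, Gouriéroux (2014). What is new is that it is the efficiency bound, and is attained, along every sequence $n,T\to\infty$.

(b) The $3K-3$ free parameters of CL(1) are $c_k$, $a_j+b_j\mu$ and $(\sigma_j^2+b_j^2\tau^2)^{1/2}$, each divided by $\sqrt{1+\tau^2}$. By the delta method, our estimator of them has an asymptotic variance of rank two at scale $1/\sqrt T$. Ratios of thresholds, for example, converge at speed $1/\sqrt{nT}$.

(c) Standard errors follow from the Hessian alone. No sandwich formula or long-run variance estimator is required.

(d) We assume no domination or rank condition, and empty rating classes are allowed.

### 4.4 Fixed Block Length and Short Panels

The condition $T=o(n^{2L})$ cannot be replaced by $T=O(n^{2L})$.

**Proposition 3.** *Fix $K\ge3$ and $L\ge1$. There is a value $\theta_0$ with the following property. Under A.1–A.2, if $n\to\infty$, $\epsilon\to0$ and $\sqrt T/n^L\to\gamma\in(0,\infty)$, then $\sqrt T(\hat\mu-\mu_0)$ is tight and each of its limit laws has a nonzero mean.*

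**Proof.** See Appendix D.1.

DGJB point out that their estimators are inconsistent for fixed $T$. In the parametrization (2.1), this difficulty affects only $\lambda$.

**Proposition 4.** *Suppose that A.1–A.3 hold, the initial ratings are nonrandom, and $T\ge3$ is any sequence, bounded or not. Then*
$$
\big[-\partial_\alpha^2CL(\hat\theta)\big]^{1/2}(\hat\alpha-\alpha_0)\xrightarrow{d}N(0,Id).
$$

**Proof.** See Appendix D.2.

## 5 Conclusion

A composite likelihood for the stochastic migration model can be fully efficient, whatever the relative size of $n$ and $T$. The dimension of the integrals stays bounded when $T$ is polynomial in $n$, and can be taken equal to two when $T=o(n^2)$. These integrals are the cost relative to CL(1), which has a closed form. Our results are asymptotic and concern the one-factor model in which every row is an ordered Probit, as in Proposition 3 of DGJB. We have not studied several factors, an absorbing default state, or finite sample performance.

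## Appendix A: Rating Structure and Identification

### A.1. Proof of Lemma 1

The elements of $P(x)$ are positive. Hence $P(x)$ contracts the $\ell^1$ distance between probability vectors by its Dobrushin coefficient $d(x)<1$. By ergodicity, products of $h$ consecutive values $d(x_s)$ tend to zero a.s. as $h\to\infty$. Therefore $\pi_t=\lim_h\nu P(x_{t-h})\cdots P(x_t)$ exists, does not depend on $\nu$, and has the stated properties.

Given $\mathcal F_{t-1}$ and $x_t$, the firms move independently, so $E|N_{jk,t}-\nu_{j,t-1}p_{jk}(x_t)|\le n^{-1/2}$. Iterating gives, for $t\ge h$,
$$
E|\nu_t-\pi_t|_1\le2E\prod_{s=1}^hd(x_s)+hK^2n^{-1/2}.
$$
Let $n,T\to\infty$ and then $h\to\infty$ to obtain (3.3). ∎

### A.2. Proof of Lemma 2

(i) The cumulated rows of $P(z;\alpha)$ determine the indexes $(c_k-a_j-b_jz)/\sigma_j$, $k=2,\dots,K$. The index with $j=1$, $k=2$ gives $z=x$, and the other indexes with $j=1$ give the thresholds. The difference between $k=3$ and $k=2$ gives $\sigma_j$. Then $a_j+b_jx$ is determined, and two values of $x$ determine $a_j$ and $b_j$.

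(ii) By the information identity, $v^\top I^*v=\sum_{j,k}\nu_jp_{jk}[v^\top(\partial_\alpha-\kappa\partial_x)l_{jk}]^2$. If this is zero, all indexes have zero derivative in the direction $(\dot\alpha,\dot x)=(v,-v^\top\kappa)$. The steps of (i) give in turn $\dot x=0$, $\dot c_k=0$, $\dot\sigma_j=0$ and $\dot a_j+\dot b_jx=0$. Two values of $x$ give $v=0$. For $J_\alpha$, apply this to two independent copies of $(x_1,\pi_0)$. ∎

## Appendix B: Uniform Bounds

The constants $c,C>0$ depend only on $K$ and $\Theta$, and $n\ge2$. We use two classical results.

- If a function is log-concave, so is its integral over some of its arguments [Prékopa (1973)].
- If a probability density is $e^{-V}$, with $V\in C^2$ and $\nabla^2V$ positive definite, then $\mathrm{Var}\,F\le E[\nabla F^\top(\nabla^2V)^{-1}\nabla F]$ for square integrable $F\in C^1$ [Brascamp, Lieb (1976), Theorem 4.1].

The integrands below have polynomial growth against densities with Gaussian tails. This justifies differentiating under the integrals and integrating by parts.

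### B.1. The Probit Probabilities

Put $h_{jk}=-\partial_x^2l_{jk}$, and call $k$ interior if $1<k<K$.

**Lemma 3.** *For $\alpha\in\mathcal A$ and $x\in\mathbb R$, with the indexes $j,k$ omitted:*

*(i) $0<h\le C$, and $h\ge c$ if $k$ is interior.*

*(ii) $|l|+|\partial_\alpha l|+|\partial^2_\alpha l|\le C(1+x^2)$ and $|\partial_xl|\le C(1+|x|)$.*

*(iii) $|\partial_\alpha\partial_xl|\le C(1+|x|)h$ and $|\partial_x^3l|+|\partial_\alpha\partial_x^2l|\le C(1+|x|)^4h$.*

*(iv) $\mathrm{sign}(x)\,\partial_xl\le Ce^{-cx^2}$. For interior $k$, also $\mathrm{sign}(x)\,\partial_xl\le C-c|x|$.*

**Proof.** For interior $k$, we have $l=\Psi(u,v)=\log p$ with $p=\Phi(v)-\Phi(u)$. Here $u,v$ are affine in $x$ with the same slope, which is bounded away from zero, and $v-u$ stays in a compact subset of $(0,\infty)$. The function $\Psi$ is concave [Pratt (1981)].

Let $\bar u$ and $\mathcal V$ be the mean and variance of the standard normal law truncated to $[u,v]$. Direct calculation gives
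$$
-(\partial_u+\partial_v)^2\Psi=1-\mathcal V=\big[(v-\bar u)\phi(v)+(\bar u-u)\phi(u)\big]/p>0.
$$
As $|u|\to\infty$, the truncated law concentrates at an endpoint, so $\mathcal V\to0$. This proves (i), and (iv) follows by integration.

By Jensen's inequality, $p\ge(v-u)\sqrt{\phi(u)\phi(v)}$. Thus $0<\Psi_{uv}=\phi(u)\phi(v)/p^2\le(v-u)^{-2}$. The derivatives $\Psi_{uu}$ and $\Psi_{vv}$ are nonpositive with sum $\mathcal V-1-2\Psi_{uv}$. Hence $\nabla^2\Psi$ is bounded and $|\nabla\Psi|\le C(1+|x|)$. The identities
$$
\Psi_{uu}=-u\Psi_u-\Psi_u^2,\qquad\Psi_{vv}=-v\Psi_v-\Psi_v^2,\qquad\Psi_{uv}=-\Psi_u\Psi_v
$$
show that the third derivatives are $O((1+|x|)^3)$. The derivatives of $u,v$ in $\alpha$ are affine in $x$ with bounded coefficients. The chain rule now gives (ii) and (iii).

For $k\in\{1,K\}$, we have $l=\log\Phi(v)$ with $v$ affine in $x$. Let $\omega=\phi/\Phi$. Then $-\omega'=\omega(v+\omega)\in(0,1)$. The positive function $v+\omega$ is equivalent to $v$ at $+\infty$ and to $1/|v|$ at $-\infty$. Together with $\omega''=-\omega'(v+\omega)-\omega(1+\omega')$, this gives
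$$
\omega+|\omega''|\le C(1+|v|)|\omega'|,
$$
and (i)–(iii) follow. Finally, $\mathrm{sign}(x)\,\partial_xl$ is positive only when $v\ge c|x|-C$, and then $\omega(v)\le Ce^{-cx^2}$. ∎

Since $I_{xx}=\sum\nu_jp_{jk}h_{jk}$, Lemma 3 implies, uniformly in $\nu$,
$$
|\kappa|\le C(1+|x|),\qquad|\partial_x\kappa|\le C(1+|x|)^5,\qquad|I^*|\le C(1+x^2).\tag{b.1}
$$

### B.2. The Number of Interior Ratings

Put $R_t=1+\log\frac{n+1}{m_t+1}$, so that $1\le R_t\le C\log n$. Given $\mathcal F_{t-1}$ and $x_t$, the count $m_t$ dominates a binomial variable $m$ with parameters $n$ and $\underline p=e^{-C(1+x_t^2)}$. For an integer $a\ge1$, summation gives $E[m!/(m+a)!]\le\underline p^{-a}n!/(n+a)!$. Therefore
$$
E\big[e^{a(R_t-1)}\,\big|\,\mathcal F_{t-1},x_t\big]\le a!\,e^{aC(1+x_t^2)}.\tag{b.2}
$$
With $a=1$, we get $P[R_t>1+C(1+x_t^2)+s]\le e^{-s}$. Each moment of $R_t$ is thus bounded uniformly in $n$, $t$ and the initial ratings. Splitting on the event $R_t\le\frac12\log n$ and using Markov's inequality, we obtain, for every $a\ge1$ and for $0<\epsilon<1$,
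$$
\max_tE\Big(\frac{\log n}{1+m_t}\Big)^a\to0,\qquad\max_rP[w_r=0]\le\frac C{\log(1/\epsilon)}.\tag{b.3}
$$

### B.3. The Distribution of the Factor Given the Ratings

For a window $W$ and any $\theta\in\Theta$, let $\langle\cdot\rangle$ denote expectation under the density proportional to $e^{\Lambda_W(\theta,z)}$. We have
$$
-\nabla_z^2\Lambda_W=Q+\mathrm{diag}(H_t(z_t)),\qquad H_t=-\partial_z^2\ell_t(\cdot\,;\alpha)\in[cm_t,Cn],
$$
where $Q$ is the AR(1) precision matrix. This matrix is tridiagonal with bounded elements, and $Q_{tt}-\sum_{s\ne t}|Q_{ts}|\ge c$. Hence $c\,Id\le Q\le C\,Id$, and the Brascamp–Lieb inequality gives
$$
\langle F^2\rangle-\langle F\rangle^2\le C\sum_{t\in W}\Big\langle\frac{(\partial_{z_t}F)^2}{1+H_t(z_t)}\Big\rangle.\tag{b.4}
$$

Let $\hat z_t=\hat z_t(\alpha)$ maximize $\ell_t(z;\alpha)-z^2/2$, so that $\partial_z\ell_t(\hat z_t;\alpha)=\hat z_t$.

**Lemma 4.** *For all data, all windows and all $\theta\in\Theta$:*

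*(i) $\hat z_t^2\le CR_t$.*

*(ii) $|\mathcal L_W(\theta)-\sum_{t\in W}\ell_t(\hat z_t;\alpha)|\le C|W|\log n$.*

*(iii) $\langle(z_t-\hat z_t)^2\rangle\le C\log n/(1+m_t)$ for $t\in W$.*

**Proof.** (i) By Lemma 3(iv), $|\hat z_t|\le Cne^{-c\hat z_t^2}+m_t(C-c|\hat z_t|)$. If $|\hat z_t|$ exceeds a large constant, this implies $1+m_t\le Cne^{-c\hat z_t^2}$, which gives (i).

(ii) For the upper bound, use $\ell_t(z_t;\alpha)\le\ell_t(\hat z_t;\alpha)+\hat z_t(z_t-\hat z_t)$ and the Gaussian moment generating function. For the lower bound, integrate only over the cube $|z_t-\hat z_t|\le n^{-1/2}$, $t\in W$. On this cube, $\ell_t(z_t;\alpha)\ge\ell_t(\hat z_t;\alpha)-|\hat z_t|-C$ and $\log\psi_\lambda\ge-C\sum_t(1+\hat z_t^2)$. In both cases conclude by (i).

(iii) Put $e_t^2=\langle(z_t-\hat z_t)^2\rangle$. Integration by parts gives $\langle-(z_t-\hat z_t)\partial_{z_t}\Lambda_W\rangle=1$. By (i),
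$$
-\partial_{z_t}\Lambda_W=\partial_z\ell_t(\hat z_t;\alpha)-\partial_z\ell_t(z_t;\alpha)+[Q(z-\hat z)]_t+O(\sqrt{\log n}).
$$
Consequently,
$$
(Q_{tt}+cm_t)e_t^2\le1+e_t\Big(\sum_{s\ne t}|Q_{ts}|e_s+C\sqrt{\log n}\Big).
$$
At a date where $e_t$ is largest, diagonal dominance gives $\max_se_s\le C\sqrt{\log n}$. Inserting this bound on the right proves (iii). ∎

Fix any sequence $d_n\to0$, and let $\Theta_n=\{\theta\in\Theta:|\alpha-\alpha_0|\le d_n\}$. Define
$$
U_t^2=\sup_{W\ni t}\ \sup_{\theta\in\Theta_n}\langle(z_t-x_t)^2\rangle.
$$
We write $o_t$ for nonnegative random variables that depend neither on $W$ nor on $\theta\in\Theta_n$ and satisfy $T^{-1}\sum_tE\,o_t\to0$. Put $\mathbf z_t=(z_{t-1},z_t)$ and $\mathbf x_t=(x_{t-1},x_t)$, with the convention $z_{t-1}=x_{t-1}$ at the first date of $W$.

**Lemma 5.** *As $n\to\infty$, $\max_tEU_t^a\to0$ for every $a\ge1$. Suppose also that (3.3) holds, and let $G$ be continuous with $|G(\mathbf z,\mathbf x,N,\theta)|\le C(1+|\mathbf z|^2+|\mathbf x|^2)$. Then, for $\theta\in\Theta_n$ and $t\in W$,*
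$$
\big|\langle G(\mathbf z_t,\mathbf x_t,N_t,\alpha,\lambda)\rangle-G(\mathbf x_t,\mathbf x_t,\bar N_t,\alpha_0,\lambda)\big|\le o_t.
$$

**Proof.** By strong concavity and Lemma 3, for $\theta\in\Theta_n$ and $n$ large,
$$
|\hat z_t-x_t|\le\frac{C|\partial_z\ell_t(x_t;\alpha)-x_t|}{1+m_t}\le Ce^{R_t}\Big[\frac{|\partial_z\ell_t(x_t;\alpha_0)|}n+\Big(d_n+\frac1n\Big)(1+|x_t|)\Big].
$$
Since $E[\partial_z\ell_t(x_t;\alpha_0)]^2\le Cn$, the right side tends to zero in probability, uniformly in $t$. The left side is at most $C\sqrt{R_t}+|x_t|$, which has bounded moments. Lemma 4(iii) and (b.3) then give the first assertion.

For the second, fix $\varepsilon,X>0$. On $\{|\mathbf x_t|\le X\}$, uniform continuity on compact sets and quadratic growth bound the difference by
$$
\varepsilon+C_{\varepsilon,X}\big(U_{t-1}^2+U_t^2+|N_t-\bar N_t|+d_n\big),
$$
where $U_0=0$. On the complement, the difference is at most $C(1+|\mathbf x_t|^2+U_{t-1}^2+U_t^2)$. Average the expectations and pass to the limit. Then let $X\to\infty$ and $\varepsilon\to0$. ∎

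## Appendix C: Proof of Propositions 1 and 2

Let $w_{(t)}$ be the weight of the block containing $t$. By (b.3) and the Cauchy–Schwarz inequality,
$$
(1-w_{(t)})(1+|\mathbf x_t|^2)\le o_t\qquad\text{when }\epsilon\to0.\tag{c.1}
$$
Each date belongs to at most three of the windows in (3.1).

### C.1. Consistency

Let $\mathcal K_t(z,\alpha)$ be the Kullback–Leibler divergence of $N_t$ from $(\nu_{j,t-1}p_{jk}(z;\alpha))$. Then $\ell_t=-n\mathcal K_t$, up to a term free of $(z,\alpha)$. Define
$$
M(N,\alpha)=\inf_z\sum_{j,k}\Big|N_{jk}-p_{jk}(z;\alpha)\sum_{k'}N_{jk'}\Big|.
$$
This function is continuous, because $\partial_\alpha p_{jk}$ is bounded uniformly in $z$ on a neighborhood of $\mathcal A$.

Pinsker's inequality gives $\mathcal K_t(z,\alpha)\ge M(N_t,\alpha)^2/2$. Bounding the divergence by the chi-square distance gives $E\mathcal K_t(x_t,\alpha_0)\le K^2/n$. Also, $\ell_t(\hat z_t(\alpha_0);\alpha_0)\ge\ell_t(x_t;\alpha_0)-x_t^2/2$. By Lemma 4(ii), the inequality $CL(\hat\theta)\ge CL(\theta_0)-o_p(1)$ therefore implies
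$$
\frac1T\sum_tw_{(t)}M(N_t,\hat\alpha)^2=O_p\Big(\frac{\log n}n\Big).
$$
By (3.3) and (c.1),
$$
\frac1T\sum_tM(\bar N_t,\hat\alpha)^2=o_p(1).\tag{c.2}
$$
By the uniform ergodic theorem, $T^{-1}\sum_tM(\bar N_t,\alpha)^2$ converges uniformly to the continuous function $EM(\bar N_1,\alpha)^2$. If $M(\bar N_1,\alpha)=0$, the infimum is attained at a finite $z$, since $\bar N_{12,1}>0$ while $p_{12}(z;\alpha)\to0$ as $|z|\to\infty$. At that point, $P(z;\alpha)=P(x_1;\alpha_0)$. By Lemma 2(i), the limit function vanishes only at $\alpha_0$. Hence $\hat\alpha\to\alpha_0$ in probability.

Choose $d_n\to0$ such that $P[\hat\theta\in\Theta_n]\to1$. Lemma 5 gives, on $\Theta_n$,
$$
\partial_\lambda\mathcal L_W=\langle\partial_\lambda\log\psi_\lambda(z)\rangle=\partial_\lambda\log\psi_\lambda(x_W)+O\Big(\sum_{t\in W}o_t\Big).
$$
Integrate from $\lambda_0$ to $\lambda$, sum over the blocks, and apply (c.1) and the ergodic theorem. Uniformly in $\lambda\in\mathcal B$,
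$$
\frac1T\big[CL(\hat\alpha,\lambda)-CL(\hat\alpha,\lambda_0)\big]\xrightarrow{p}E\log\frac{q_\lambda(x_1|x_0)}{q_{\lambda_0}(x_1|x_0)}.
$$
The limit is continuous, and $\lambda_0$ is its unique maximizer. This proves Proposition 1. ∎

### C.2. The Hessian

**Lemma 6.** *Suppose that $n\to\infty$ and (3.3) holds. For all windows and all $\theta\in\Theta_n$,*
$$
D^{-1}\nabla^2\mathcal L_W(\theta)D^{-1}=\mathrm{diag}\Big(-\sum_{t\in W}I^*(x_t,\pi_{t-1}),\ \partial^2_\lambda\log\psi_\lambda(x_W)\Big)+O\Big(\sum_{t\in W}o_t\Big).
$$

**Proof.** By polarization, it suffices to study the quadratic form at a fixed vector $v=(v_\alpha,v_\lambda)$. Put $\kappa_t=\kappa(x_t,\nu_{t-1})$ and $\chi_t=-n^{-1/2}v_\alpha^\top\kappa_t$. For each realization, translating the integration variable gives
$$
\mathcal L_W(\theta+sD^{-1}v)=\log\int\exp\Lambda_W(\theta+sD^{-1}v,\,z+s\chi)\,dz.
$$
Let dots denote derivatives in $s$ at zero. As in Louis (1982), the quadratic form equals
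$$
\langle\ddot\Lambda_W\rangle+\langle\dot\Lambda_W^2\rangle-\langle\dot\Lambda_W\rangle^2.
$$

We first bound the variance term. We have
$$
\partial_{z_t}\dot\Lambda_W=n^{-1/2}v_\alpha^\top(\partial_\alpha\partial_z\ell_t+\kappa_tH_t)+O\Big(1+\sum_{s\in W,\,|s-t|\le1}(|z_s|+|x_s|)\Big).
$$
In (b.4), the second part contributes at most $o_t$, by (b.3) and the moment bounds on $U_s$. The first part contributes at most $C\langle G\rangle$, where
$$
G=\frac{\big|\sum_{j,k}N_{jk,t}(\partial_\alpha\partial_zl_{jk}+\kappa_th_{jk})(z_t;\alpha)\big|^2}{\sum_{j,k}N_{jk,t}h_{jk}(z_t;\alpha)}.
$$
This is a continuous function of $(z_t,x_t,N_t,\alpha)$. By Lemma 3(iii) and (b.1), it is at most $C(1+z_t^2+x_t^2)$. At $(x_t,x_t,\bar N_t,\alpha_0)$, its numerator is $|-I_{\alpha x}+\kappa I_{xx}|^2=0$. Lemma 5 gives $\langle G\rangle\le o_t$.

Next, with $\kappa_t$ held constant,
$$
\ddot\Lambda_W=\sum_{t,j,k}N_{jk,t}\big[v_\alpha^\top(\partial_\alpha-\kappa_t\partial_z)\big]^2l_{jk}(z_t;\alpha)+v_\lambda^\top\partial^2_\lambda\log\psi_\lambda(z)\,v_\lambda+O\Big(n^{-1/2}\sum_t(1+z_t^2+x_t^2)\Big).
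$$
Lemma 5 applies to the first two terms, date by date. At $(x_t,x_t,\bar N_t,\alpha_0)$, the contribution of date $t$ to the first is $-v_\alpha^\top I^*(x_t,\pi_{t-1})v_\alpha$. The remainder contributes $O(\sum_to_t)$. ∎

Sum over the blocks, and use (c.1) and the ergodic theorem. For any $d_n\to0$, as $n,T\to\infty$ and $\epsilon\to0$,
$$
\sup_{|\theta-\theta_0|\le d_n}\big|T^{-1}D^{-1}\nabla^2CL(\theta)D^{-1}+J\big|\xrightarrow{p}0.\tag{c.3}
$$

### C.3. The Score of a Window

In Sections C.3 and C.4, all quantities are evaluated at $\theta_0$. Relabel the dates so that the window $W$ starts at date 1. Given $\mathcal F_0$, let $\tilde P$ be the law under which $x_1$ is drawn afresh from its stationary density $\psi$ and the model then runs as usual.

Under $\tilde P$, the function $\mathcal L_W$ is the exact log-likelihood, and $\langle\cdot\rangle$ is the conditional expectation given the ratings in $W$. The bounds of Section B.2 hold under $\tilde P$. The true law given $\mathcal F_0$ has density
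$$
g(x_1)=q(x_1|x_0)/\psi(x_1)
$$
with respect to $\tilde P$. Mehler's expansion of this ratio gives
$$
E\tilde Eg^2=\sum_{k\ge0}\rho^{2k}\le C,\qquad E\tilde E(g')^2=\tau^{-2}\sum_{k\ge1}k\rho^{2k}\le C.\tag{c.4}
$$

Put $\Delta_W(z)=\big(\sum_{t\in W}\xi_t(z_t),\ \partial_\lambda\log\psi(z)\big)$. We show that the ratings nearly determine $\Delta_W(x_W)$. The idea that no information is lost in such a situation goes back to Le Cam, Yang (1988).

**Lemma 7.** *There is a sequence $\varepsilon_n\to0$, independent of $W$ and of the initial ratings, such that $D^{-1}\nabla\mathcal L_W-\Delta_W(x_W)$ has second moment at most $\varepsilon_n|W|$ under both $\tilde P$ and $P$. Moreover, $\tilde E|D^{-1}\nabla\mathcal L_W|^2\le C|W|$.*

**Proof.** We have $\nabla\mathcal L_W=\langle\nabla_\theta\Lambda_W\rangle$. Integrating $\langle\kappa(z_t,\nu_{t-1})\partial_z\ell_t\rangle$ by parts gives the exact identity
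$$
D^{-1}\nabla\mathcal L_W=\langle\Delta_W\rangle-n^{-1/2}\big(\langle A\rangle,0\big),\tag{c.5}
$$
where
$$
A(z)=\sum_{t\in W}\big[\partial_z\kappa(z_t,\nu_{t-1})+\kappa(z_t,\nu_{t-1})\,\partial_{z_t}\log\psi(z)\big].
$$
At $z=x_W$, the term of date $t$ in $A$ is the sum of
$$
\partial_x\kappa(x_t,\nu_{t-1})+\kappa(x_t,\nu_{t-1})\,\partial_{x_t}\log q(x_t|x_{t-1})
\qquad\text{and}\qquad
\kappa(x_t,\nu_{t-1})\,\rho\,\eta_{t+1}/\varsigma.
$$
At the first date, $q$ is replaced by $\psi$. At the last date, the second expression is absent. Under $\tilde P$, the first expression has mean zero given $\mathcal F_{t-1}$, by integration by parts. The second has mean zero given $\mathcal F_t$. Also, $\xi_t(x_t)$ has mean zero given $\mathcal F_{t-1}$ and $x_t$.

Thus $\Delta_W(x_W)$ is a martingale and $A(x_W)$ is a sum of two martingales. Their increments have bounded sixth moments, by Lemma 3 and (b.1). Burkholder's inequality [Hall, Heyde (1980), Theorem 2.10] gives
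$$
\tilde E|A(x_W)|^6+\tilde E|\Delta_W(x_W)|^6\le C|W|^3.\tag{c.6}
$$
By (c.5) and Jensen's inequality, this proves the last assertion. It also shows that the last term of (c.5) has second moment at most $C|W|/n$.

Next,
$$
\partial_z\xi_t(x_t)=n^{-1/2}\sum_{j,k}n_{jk,t}\big[\partial_\alpha\partial_xl_{jk}+\kappa h_{jk}-(\partial_x\kappa)\,\partial_xl_{jk}\big].
$$
Given $\mathcal F_{t-1}$ and $x_t$, this is a normalized sum of $n$ independent terms, each bounded by a polynomial in $|x_t|$. Its conditional mean is $\sqrt n(-I_{\alpha x}+\kappa I_{xx})=0$. Hence $\tilde E|\partial_{z_t}\Delta_W(x_W)|^4\le C$. By (b.4) and the Cauchy–Schwarz inequality,
$$
\tilde E\big|\Delta_W(x_W)-\langle\Delta_W\rangle\big|^2\le C\sum_{t\in W}\tilde E\frac{|\partial_{z_t}\Delta_W(x_W)|^2}{1+m_t}\le C|W|\max_t\big[\tilde E(1+m_t)^{-2}\big]^{1/2}.
$$
With (b.3), this proves the first assertion under $\tilde P$.

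Finally, let $Y=|W|^{-1/2}|D^{-1}\nabla\mathcal L_W-\Delta_W(x_W)|$. By (c.6), $\tilde EY^4\le(\tilde EY^2\,\tilde EY^6)^{1/2}\to0$ uniformly. By (c.4), $EY^2=E\tilde E[gY^2]\le C(E\tilde EY^4)^{1/2}\to0$. ∎

### C.4. The Bias of the Composite Score

Put $S_r=D^{-1}\nabla(\mathcal L_{B_{r-1}\cup B_r}-\mathcal L_{B_{r-1}})$ and $\mathcal G_r=\mathcal F_{rL}$.

**Lemma 8.** *For $r\ge2$ and $\epsilon>0$,*
$$
E\big|E[w_rS_r|\mathcal G_{r-2}]\big|\le\sqrt L\,\big(C/(n\epsilon)\big)^L.
$$

**Proof.** Relabel so that $B_{r-1}=\{1,\dots,L\}$. Let $\mathcal Y$ be generated by $\mathcal F_0$ and the ratings in this block. Under $\tilde P$, the vector $S_r$ is the normalized score of the ratings in $B_r$ given $\mathcal Y$. Hence $\tilde E[S_r|\mathcal Y]=0$, and $\tilde E|S_r|^2\le CL$ by Lemma 7.

Given $\mathcal Y$, the sequence $x_1,\dots,x_{L+1}$ is a Markov chain. Define $g_1=g$ and
$$
g_{t+1}(x)=\tilde E[g_t(x_t)\,|\,x_{t+1}=x,\mathcal Y],\qquad t=1,\dots,L.
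$$
The density of $x_t$ in this expectation is proportional to $\varphi_t(z)e^{\ell_t(z)}q(x|z)$, where $\varphi_t$ is the density of $x_t$ given the ratings before $t$. Up to a constant,
$$
\frac{\varphi_t(z)}{\psi(z)}=\int\psi(z_1,\dots,z_{t-1}\,|\,z_t=z)\exp\Big(\sum_{s<t}\ell_s(z_s)\Big)\,dz_1\cdots dz_{t-1},
$$
which is log-concave by Prékopa's theorem. Thus $-(\log\varphi_t)''\ge\tau^{-2}$. The density of $x_t$ given $(x_{t+1},\mathcal Y)$ is therefore $e^{-V_t}$ with $V_t''\ge c(1+m_t)$.

Differentiation gives
$$
g_{t+1}'(x_{t+1})=\frac\rho{\varsigma^2}\,\widetilde{\mathrm{Cov}}\big(g_t(x_t),x_t\,\big|\,x_{t+1},\mathcal Y\big).\tag{c.7}
$$
Apply the Cauchy–Schwarz inequality, and then the Brascamp–Lieb inequality to both variances:
$$
g'_{t+1}(x_{t+1})^2\le\frac C{(1+m_t)^2}\,\tilde E\big[g_t'(x_t)^2\,\big|\,x_{t+1},\mathcal Y\big].\tag{c.8}
$$
Let $\bar g=g_{L+1}(x_{L+1})-\tilde E[g(x_1)|\mathcal Y]$. The Brascamp–Lieb inequality for $\varphi_{L+1}$, followed by $L$ applications of (c.8), gives
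$$
\tilde E[\bar g^2|\mathcal Y]\le C^L\prod_{t=1}^L(1+m_t)^{-2}\;\tilde E[g'(x_1)^2|\mathcal Y].\tag{c.9}
$$
Given $\mathcal Y$ and $x_{L+1}$, the ratings in $B_r$ are independent of $x_1$. Since $w_r$ is $\mathcal Y$-measurable,
$$
E[w_rS_r|\mathcal F_0]=\tilde E[w_rS_r\,g(x_1)]=\tilde E[w_rS_r\,\bar g].\tag{c.10}
$$
When $w_r=1$, the product in (c.9) is at most $(n\epsilon)^{-2L}$. The Cauchy–Schwarz inequality and (c.4) complete the proof. ∎

### C.5. Proof of Proposition 2

Let $Z_r=\sum_{t\in B_r}\zeta_t$ and
$$
\mathcal S=T^{-1/2}D^{-1}\nabla CL(\theta_0)=T^{-1/2}\sum_rw_rS_r.
$$
For $r\ge2$, $Z_r$ equals $\Delta_{B_{r-1}\cup B_r}-\Delta_{B_{r-1}}$ at the true factor path. Lemma 7 gives $E|S_r-Z_r|^2\le C\varepsilon_nL$. For the first block, it gives $E|S_1-Z_1|^2\le C(\varepsilon_nL+1)$.

For $r\ge2$, subtract from $w_r(S_r-Z_r)$ its conditional mean given $\mathcal G_{r-2}$. This mean is $E[w_rS_r|\mathcal G_{r-2}]$, because $w_r$ is $\mathcal G_{r-1}$-measurable and $E[Z_r|\mathcal G_{r-1}]=0$. The centered terms are orthogonal when their indexes differ by at least two. There are at most $2T/L$ of them, so their sum has second moment at most $C\varepsilon_nT$.

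In addition, $\sum_t(1-w_{(t)})\zeta_t$ is a martingale with second moment $o(T)$, by (b.3). Therefore
$$
\mathcal S=\frac1{\sqrt T}\sum_t\zeta_t+\frac1{\sqrt T}\sum_{r\ge2}E[w_rS_r|\mathcal G_{r-2}]+o_{L^2}(1).\tag{c.11}
$$
So far we have used only $n,T\to\infty$ and $\epsilon\to0$. By Lemma 8, the $L^1$ norm of the middle term is at most
$$
2\sqrt{T/L}\,\Big(\frac C{n\epsilon}\Big)^L\le2\Big(\frac{CT^{1/(2L)}}{n\epsilon}\Big)^L,
$$
which tends to zero under A.3.

The $\zeta_t$ are martingale differences with bounded fourth moments. Given $\mathcal F_{t-1}$ and $x_t$, the vector $\xi_t(x_t)$ has mean zero and variance $I^*(x_t,\nu_{t-1})$. Hence $\mathrm{Var}(\zeta_t|\mathcal F_{t-1})$ is block diagonal. By Lemma 5, we may replace $\nu_{t-1}$ by $\pi_{t-1}$ in its time average, which then tends to $J$ by the ergodic theorem. The martingale central limit theorem [Hall, Heyde (1980), Corollary 3.1] gives $\mathcal S\xrightarrow{d}N(0,J)$.

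By Proposition 1, we can choose $d_n\to0$ such that $d_n\sqrt T\to\infty$ and $P[|\hat\theta-\theta_0|\le d_n]\to1$. Put $h=\sqrt TD(\theta-\theta_0)$. By (c.3), uniformly over $|\theta-\theta_0|\le d_n$,
$$
CL(\theta)-CL(\theta_0)=h^\top\mathcal S-\tfrac12h^\top Jh+o_p(1)|h|^2.\tag{c.12}
$$
The matrix $J$ is positive definite by Lemma 2. Comparing $\hat h$ with $h=0$ gives $\hat h=O_p(1)$. Comparing it with $h=J^{-1}\mathcal S$ then gives $\hat h=J^{-1}\mathcal S+o_p(1)$. This proves (i), and (ii) follows from (c.3) and (c.12).

For $L=T$ and nonrandom initial ratings, (c.12) is the local asymptotic normality of the model. Its central sequence is $T^{-1/2}\sum_t\zeta_t+o_p(1)$, and the expansion in (i) is the same for all admissible $L$. Regularity follows from Le Cam's third lemma. The last statement of (iii) is the convolution theorem [Hájek (1970)]. ∎

## Appendix D: Proof of Propositions 3 and 4

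### D.1. Proof of Proposition 3

Take any thresholds, and let $a_j=0$ and $\sigma_j=1$ for all $j$. Let $b_K=2$ and $b_j=1$ for $j<K$. Let $\mu=0$ and $\rho=1/4$, and let $\tau$ be small. We compute the limit of the mean of the middle term in (c.11).

*Step 1: Moments.* Use the notation of Lemma 8, with norms taken under $E\tilde E$. For $t\le L+1$, define
$$
\Gamma_t=g'(x_1)\prod_{s=1}^{t-1}\frac{\rho}{\varsigma^2I_{xx}(x_s,\nu_{s-1})}.
$$
The bound $g\le C\exp\{(x_0^2+x_1^2)/(10\tau^2)\}$ shows that $g'(x_1)\in L^4$. Lemma 3 gives $1/I_{xx}\le e^{C(1+x^2)}$. The constant here and in (b.2) can be chosen to depend on $\alpha_0$ only. For small $\tau$, both $e^{R_s}$ and $1/I_{xx}(x_s,\nu_{s-1})$ are therefore bounded in $L^{12L}$. By (c.8) and Hölder's inequality, $\Gamma_t$ and $n^{t-1}g_t'(x_t)$ are bounded in $L^3$.

By (b.4), $x_s-\tilde E[x_s|\mathcal Y]\to0$ in $L^2$ for $s\le L$. By continuity and the moment bounds, $\Gamma_t$ and $I_{xx}(x_s,\nu_{s-1})^{\pm1}$ differ by $o_{L^2}(1)$ from their conditional means given $\mathcal Y$. Write $\hat\Gamma_t=\tilde E[\Gamma_t|\mathcal Y]$.

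*Step 2: The leading term.* The Cramér–Rao and Brascamp–Lieb inequalities give
$$
\frac1{\tilde E[V_t''|x_{t+1},\mathcal Y]}\le\widetilde{\mathrm{Var}}(x_t|x_{t+1},\mathcal Y)\le\tilde E\Big[\frac1{V_t''}\,\Big|\,x_{t+1},\mathcal Y\Big].
$$
The density $\varphi_t$ is a mixture of normal densities with variance $\varsigma^2$, so $-(\log\varphi_t)''\le\varsigma^{-2}$. Thus $V_t''=H_t+O(1)$, and $V_t''(x_t)/n=I_{xx}(x_t,\nu_{t-1})+o_p(1)$. Since $ce^{-R_t}\le V''_t/n\le C$, Step 1 yields
$$
n\widetilde{\mathrm{Var}}(x_t|x_{t+1},\mathcal Y)=1/I_{xx}(x_t,\nu_{t-1})+o_p(1).\tag{d.1}
$$

We claim that $n^{t-1}g'_t(x_t)=\Gamma_t+o_{L^2}(1)$ for $t\le L+1$. This is clear for $t=1$. Suppose that it holds at $t$, and in (c.7) write
$$
n^{t-1}g_t(z)=\hat\Gamma_tz+\big[n^{t-1}g_t(z)-\hat\Gamma_tz\big].
$$
By the argument for (c.8), the bracket contributes to $n^tg'_{t+1}(x_{t+1})$ at most
$$
Ce^{R_t}\Big(\tilde E\big[(n^{t-1}g_t'(x_t)-\hat\Gamma_t)^2\,\big|\,x_{t+1},\mathcal Y\big]\Big)^{1/2}=o_p(1).
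$$
By (d.1), the linear part contributes $\Gamma_{t+1}+o_p(1)$. The $L^3$ bounds turn this into convergence in $L^2$, which proves the claim.

Apply the Brascamp–Lieb inequality for $\varphi_{L+1}$ to $n^Lg_{L+1}(z)-\hat\Gamma_{L+1}z$. This gives
$$
n^L\bar g=\hat\Gamma_{L+1}\big(x_{L+1}-\tilde E[x_{L+1}|\mathcal Y]\big)+o_{L^2}(1)=\Gamma_{L+1}\,\varsigma\,\eta_{L+1}+o_{L^2}(1).
$$
By Lemma 7 and (b.3), the $\mu$-component of $w_rS_r$ is $(1-\rho)\varsigma^{-1}\sum_{t\in B_r}\eta_t+o_{L^2}(1)$. Also, $g'/g=\rho(x_0-\rho x_1)/\varsigma^2$. It follows from (c.10) that, uniformly in $r\geq2$,
$$
n^LE[w_rS_{r,\mu}]=(1-\rho)\Big(\frac\rho{\varsigma^2}\Big)^{L+1}E\Big[(x_0-\rho x_1)\prod_{t=1}^LI_{xx}(x_t,\nu_{t-1})^{-1}\Big]+o(1).
$$
On averaging over $r$, Lemma 1 and the moment bounds allow us to replace $\nu$ by $\pi$. By (c.11),
$$
E\mathcal S_\mu\to\frac{\gamma(1-\rho)}L\Big(\frac\rho{\varsigma^2}\Big)^{L+1}\Omega,\qquad\Omega=E\Big[(x_0-\rho x_1)\prod_{t=1}^LI_{xx}(x_t,\pi_{t-1})^{-1}\Big].
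$$

*Step 3: $\Omega\ne0$.* All rows of $P(0)$ are equal to one vector $p$. Hence $\pi_t=p+O(|x_t|)$, and
$$
\pi_t=p+x_t\,p\,\partial_xP(0)+O(x_{t-1}^2+x_t^2).
$$
Put $\mathbf x=(x_{-1},\dots,x_L)$. By Taylor's formula, the product in $\Omega$ is an affine function of $x_0,\dots,x_L$ plus $O(|\mathbf x|^2e^{C|\mathbf x|^2})$, with coefficients and constants free of $\tau$.

The variable $x_0$ enters the affine part only through $\pi_0$. Its coefficient $\iota$ is negative, because $I_{xx}(0,\nu)$ is proportional to $\sum_j\nu_jb_j^2=1+3\nu_K$ and $\partial_xp_{jK}(0)>0$ for all $j$. The centered variable $x_0-\rho x_1$ is independent of $x_1,\dots,x_L$. Therefore
$$
\Omega=\iota\,\tau^2(1-\rho^2)+O(\tau^3),
$$
which is nonzero for small $\tau$.

Finally, (c.9)–(c.11) and Step 1 show that $\mathcal S$ is bounded in $L^2$. Every limit law of $\mathcal S_\mu$ thus has a nonzero mean. Proposition 1 and (c.12) still apply, so $\sqrt TD(\hat\theta-\theta_0)=J^{-1}\mathcal S+o_p(1)$. The $\mu$-component of $J^{-1}\mathcal S$ is a positive multiple of $\mathcal S_\mu$. ∎

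### D.2. Proof of Proposition 4

Along subsequences with $T\to\infty$, the result follows from Proposition 2. It remains to treat subsequences on which $T$ and $L$ are constant and $\nu_0$ converges.

Redefine $\pi_0=\lim\nu_0$ and $\pi_t=\pi_{t-1}P(x_t)$. Then (3.3) holds by induction on $t$, so Lemmas 5 and 6 and equation (c.2) remain valid. All weights equal one with probability tending to one.

The vectors $\pi_1,\pi_2$ have positive elements, and $x_2\ne x_3$ a.s. By Lemma 2 and the argument after (c.2), the continuous function $\sum_tM(\bar N_t,\alpha)^2$ a.s. vanishes only at $\alpha_0$. Also, $\mathcal I=\sum_tI^*(x_t,\pi_{t-1})$ is a.s. positive definite. Equation (c.2) gives $\hat\alpha\to\alpha_0$ in probability.

By Lemma 6, uniformly on $\Theta_n$,
$$
n^{-1}\partial_\alpha^2CL=-\mathcal I+o_p(1),\qquad n^{-1/2}\partial_\alpha\partial_\lambda CL=o_p(1).
$$
The second relation and Lemma 7 give $n^{-1/2}\partial_\alpha CL(\alpha_0,\hat\lambda)=\sum_t\xi_t(x_t)+o_p(1)$. Expanding in $\alpha$ as in (c.12), we obtain
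$$
\sqrt n(\hat\alpha-\alpha_0)=\mathcal I^{-1}\sum_t\xi_t(x_t)+o_p(1).
$$
Given the factor path, the last sum consists of $nT$ martingale differences, ordered by date and then by firm. Each is $O(n^{-1/2})$, and their conditional variances add up to $\sum_tI^*(x_t,\nu_{t-1})$, which tends to $\mathcal I$. The sum is thus conditionally asymptotically $N(0,\mathcal I)$, and the result follows. ∎
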